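\documentclass{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{caption}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Axiomatization of Feedback Centralities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wąs and Skibski characterized Seeley index, Eigenvector centrality, PageRank and Katz centrality, each on its own class of weighted directed graphs, by five axioms from a common list of seven.
Their proof passes through twenty-two lemmas and several long inductions.
We give a short proof of all four characterizations, with the same axioms and the same classes of graphs.
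It rests on two constructions.
For the first two measures, an out-regular graph is assembled directly from weighted cycles.
For the other two, a large weight is added to every node, after which the graph can be assembled from paths of length at most two.
\end{abstract}

\section{Introduction}

A centrality measure assigns a score to every node of a network, and different measures can rank the same nodes very differently.
One way to understand these differences is to compare the axioms that the measures satisfy~\citep{BV14}.

In a \emph{feedback centrality}, the score of a node is computed from the scores of the nodes that point to it.
The standard examples are Seeley index~\citep{See49}, Katz centrality~\citep{Katz53}, Eigenvector centrality~\citep{Bon72} and PageRank~\citep{Page99}.
They were first axiomatized one or two at a time: versions of Seeley index by \citet{PV04} and \citet{AT05}, Eigenvector centrality by \citet{Kitti16}, Eigenvector and Katz centralities by \citet{WS18}, and PageRank by \citet{WS23}.

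\citet{WS21} found one system for all four.
Its three general axioms are supplemented by one of two axioms about edge weights and one of two axioms about very simple graphs, and the four choices give the four measures.
The only proof that we know of is the original one, which takes twenty-two lemmas and three propositions in the extended version of their paper.

In this paper, we prove all four theorems, in both directions, by a much shorter argument.
Beyond elementary linear algebra, it uses only the Perron--Frobenius theorem.
Table~\ref{tab:compare} shows what replaces the three long parts of the original proof.
The main new step is Lemma~\ref{lem:dilution}, which derives the recursive equation at all nodes at once, with no separate treatment of loops or of nodes with zero centrality.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
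\toprule
Task & \citet{WS21} & This paper \\
\midrule
Out-regular graphs, with Cycle &
Euler tours for rational weights; induction on irrational ratios; extension from unit node weights &
One decomposition into closed walks (Lemmas~\ref{lem:tours} and~\ref{lem:cycle}) \\[3pt]
Recursive equation, with Baseline &
Positivity and linearity in node weights; profit function; induction on incoming edges; separate analysis of loops &
One graph built in two ways (Lemma~\ref{lem:dilution}) \\[3pt]
Unequal degrees, for Katz centrality &
Every node is made a leaf or a parent of a leaf, with degrees equalized at each step &
One exit from each closed component, then one rescaling \\
\bottomrule
\end{tabular}
\caption{The main steps of the two proofs.}
\label{tab:compare}
\end{table}

Several ideas come from \citet{WS21}, and we prove again whatever we need of them.
These are the flow along an edge (which they call its impact), the unrolling of a closed walk into a cycle graph, the argument for zero total weight, rescaling by a Perron vector, and the use of auxiliary sinks and absorbing nodes.
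They also build one graph in two ways, modifying one node at a time.
Lemmas~\ref{lem:upstream} and~\ref{lem:arrow} adapt preliminary arguments from that paper and from \citet{WS23}.
The decomposition of a stationary flow into cycles is classical~\citep{Mac81,Kal95}, and our rescaling is the operation known in probability as Doob's $h$-transform.

\section{Preliminaries}

\subsection{Graphs}

A \emph{graph} $G=(V,E,b,c)$ has a finite set of nodes $V$, edges $E\subseteq V\times V$ (loops are allowed), node weights $b\colon V\to\mathbb{R}_{\ge0}$ and edge weights $c\colon E\to\mathbb{R}_{>0}$.
We write $G+G'$ for the union of two graphs with disjoint node sets.

Let $A$ be the matrix with $A(u,v)=c(u,v)$ for $(u,v)\in E$ and zeros elsewhere.
The \emph{out-degree} of $u$ is the sum of row $u$.
Let $P$ be obtained from $A$ by dividing each non-zero row by its sum.
A \emph{sink} has no outgoing edges and a \emph{source} has no incoming edges.
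For $r>0$, a graph is \emph{$r$-out-regular} if all out-degrees equal $r$.

If a walk of positive length leads from $u$ to $v$, then $u$ is a \emph{predecessor} of $v$ and $v$ is a \emph{successor} of $u$.
The successors of $u$ form the set $S(u)$.
A graph is \emph{strongly connected} if $S(u)=V$ for all $u$.
It is a \emph{cycle graph} if, in addition, each node has exactly one outgoing edge.

Let $\lambda=\lambda(G)$ be the spectral radius of $A$.
We use the following parts of Perron--Frobenius theory~\citep[Chapter~8]{HJ13}.
\begin{itemize}
\item[(P1)] The number $\lambda$ is the largest real eigenvalue of $A$. It does not increase when nodes or edges are deleted or edge weights are lowered. It is at most the largest out-degree, with equality in out-regular graphs.
\item[(P2)] If $G$ is strongly connected, then $\lambda>0$, and the left and right eigenspaces of $\lambda$ are each spanned by a positive vector.
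\end{itemize}

We consider four classes of graphs.
The class $\G$ contains all graphs.
For $a\ge0$, the class $\G^{K(a)}$ contains those with $\lambda<1/a$, where $1/0=\infty$.
The class $\G^{SI}$ contains the sums of strongly connected graphs, called \emph{components}, and $\G^{EV}$ contains those sums whose components all have the same $\lambda$.

\subsection{Feedback centralities}

A \emph{centrality measure} $F$ on a class assigns a number $F_v(G)\ge0$ to every node $v$ of every graph $G$ in the class.
Neither continuity nor invariance under renaming nodes is assumed.
We treat $b$ and $F(G)$ as row vectors.
In matrix form, the walk-based definitions of \citet{WS21} read
\begin{align*}
SI(G)&=\lim_{N\to\infty}\frac1N\sum_{k=0}^{N}bP^k, &
EV(G)&=\lim_{N\to\infty}\frac1N\sum_{k=0}^{N}b(A/\lambda)^k,\\
PR^\alpha(G)&=\sum_{k\ge0}b(\alpha P)^k, &
K^\alpha(G)&=\sum_{k\ge0}b(\alpha A)^k.
\end{align*}

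\noindent\textbf{Seeley index} is defined on $\G^{SI}$. It is the unique vector $x$ such that
\begin{equation}\label{eq:si}
x=xP \quad\text{and}\quad \sum_{v\in U}x_v=\sum_{v\in U}b(v)\ \text{ for every component } U.
\end{equation}
Indeed, the averages above are bounded, each of their limit points satisfies~\eqref{eq:si}, and (P2) applied to $P$ shows that only one vector does.
This vector is positive on the components where $b$ is not identically zero, and zero on the others.

\smallskip\noindent\textbf{Eigenvector centrality} is defined on $\G^{EV}$.
On out-regular graphs $A/\lambda=P$, so there $EV=SI$.
The existence of the limit in general is checked in Section~\ref{sec:operations}.

\smallskip\noindent\textbf{PageRank} $PR^\alpha$ is defined on $\G$ for $\alpha\in[0,1)$, and \textbf{Katz centrality} $K^\alpha$ is defined on $\G^{K(a)}$ for $\alpha\in[0,a]$.
The matrix $M=\alpha P$, respectively $M=\alpha A$, then has spectral radius below one, so the measure is the unique solution of
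\begin{equation}\label{eq:rec}
x=b+xM.
\end{equation}

\section{Axioms}

The following definitions are those of \citet{WS21}.
Let $u\ne w$ be nodes of $G$ and let $x=F(G)$.
To \emph{combine $u$ into $w$}, multiply the weights of the outgoing edges of $u$ by $x_u/(x_u+x_w)$ and those of $w$ by $x_w/(x_u+x_w)$.
Then identify $u$ with $w$, keeping the name $w$.
Node weights are added, weights of parallel edges are added, and edges of weight zero are dropped.

For a measure defined on a class, each axiom is required only when all graphs that it mentions belong to the class.

\begin{description}
\item[Locality (LOC).] $F_v(G+G')=F_v(G)$ for every node $v$ of $G$.
\item[Edge Deletion (ED).] Deleting an edge $(u,w)$ does not change $F_v$ for any $v\notin S(u)$.
\item[Node Combination (NC).] Suppose that $u$, $w$ and all their successors have the same out-degree. After $u$ is combined into $w$, the centrality of $w$ is $F_u(G)+F_w(G)$, and the other remaining nodes keep their centralities.
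\item[Edge Multiplication (EM).] Multiplying the weights of all outgoing edges of one node by $\xi>0$ changes no centrality.
\item[Edge Compensation (EC).] Multiply the weights of the outgoing edges of $u$ by $\xi>0$, and divide $b(u)$ and the weights of the incoming edges of $u$ by $\xi$, leaving a loop at $u$ as it is. Then $F_u$ is divided by $\xi$, and no other centrality changes.
\item[Baseline (BL).] An isolated node $v$ has centrality $b(v)$.
\item[Cycle (CY).] In an out-regular cycle graph, every node has centrality $\sum_{u\in V}b(u)/|V|$.
\end{description}

Combining is undefined when $x_u+x_w=0$, and we never invoke NC in that case.
If one prefers to define it there using arbitrary factors $\theta,1-\theta\in[0,1]$, all our proofs remain valid as written.

\section{Main results}

We prove the four theorems of \citet{WS21}. The first two concern the measures that satisfy Cycle.

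\begin{theorem}\label{thm:si}
On $\G^{SI}$, the axioms LOC, ED, NC, EM and CY hold for a centrality measure $F$ if and only if $F=SI$.
\end{theorem}

\begin{theorem}\label{thm:ev}
On $\G^{EV}$, the axioms LOC, ED, NC, EC and CY hold for a centrality measure $F$ if and only if $F=EV$.
\end{theorem}

Complete proofs are in the appendix; here we describe the constructions.
Call $F_u(G)P(u,v)$ the \emph{flow} from $u$ to $v$.
When nodes of an out-regular graph are combined, their weights, centralities and flows simply add up.
Hence we can compute $F(G)$ by presenting $G$ as a combination of graphs on which $F$ is known.

For Theorems~\ref{thm:si} and~\ref{thm:ev}, we write the flow of Seeley index as a positive real combination of closed walks, \emph{each of which visits every node}.
Each walk unrolls into a cycle graph, where CY applies.
Since each cycle contains a copy of every node, it can carry a multiple of the whole vector $b$.
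Thus one construction handles real edge weights and any non-zero vector of node weights.

The other two theorems concern the measures that satisfy Baseline.

\begin{theorem}\label{thm:pr}
On $\G$, the axioms LOC, ED, NC, EM and BL hold for a centrality measure $F$ if and only if $F=PR^\alpha$ for some $\alpha\in[0,1)$.
\end{theorem}

\begin{theorem}\label{thm:katz}
Let $a\ge0$. On $\G^{K(a)}$, the axioms LOC, ED, NC, EC and BL hold for a centrality measure $F$ if and only if $F=K^\alpha$ for some $\alpha\in[0,a]$.
\end{theorem}

The original statement of Theorem~\ref{thm:katz} uses one letter for the parameter of the class and for the unspecified decay factor.
We separate them: $[0,a]$ is exactly the set of factors for which Katz centrality is defined on the whole class.

For these theorems, we first \emph{dilute} the graph.
Into every node we combine a source of large weight $T$ that points to a new absorbing node $t$.
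This adds $T$ to the weight and to the centrality of each original node, and preserves the flows between them.
Now every node has more than enough weight to supply all the flow that it sends to original nodes.
As a result, the diluted graph can also be assembled from paths of length one and two that end in $t$, where centralities are known.
Comparing the two constructions gives the recursive equation.
Figure~\ref{fig:dilution} shows the case of a single loop.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,
  n/.style={circle,draw,fill=black!5,minimum size=6mm,inner sep=0}]
\node[n] (v1) at (0,1.3) {$v$};
\node[n] (s1) at (1.2,1.3) {$v'$};
\node[n] (t1) at (1.2,0) {$t$};
\path[->,thick] (v1) edge[loop above] (v1) (s1) edge (t1) (t1) edge[loop right] (t1);
\node at (0.6,-0.8) {$H_1$};
\node at (3,0.65) {$\Longrightarrow$};
\node[n] (v2) at (4.5,1.3) {$v$};
\node[n] (t2) at (4.5,0) {$t$};
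\path[->,thick] (v2) edge[loop above] (v2) (v2) edge (t2) (t2) edge[loop right] (t2);
\node at (4.5,-0.8) {$G_T$};
\node at (6.2,0.65) {$\Longleftarrow$};
\node[n] (v3) at (7.5,1.3) {$v$};
\node[n] (m3) at (8.7,1.3) {$m$};
\node[n] (s3) at (9.9,1.3) {$s$};
\node[n] (t3) at (8.1,0) {$t$};
\path[->,thick] (v3) edge (t3) (s3) edge (m3) (m3) edge (t3) (t3) edge[loop right] (t3);
\node at (8.7,-0.8) {$H_2$};
\end{tikzpicture}
\caption{Dilution of a graph $G$ that consists of one loop at $v$. The graph $G_T$ arises from $H_1$ by combining $v'$ into $v$. For large $T$, it also arises from a suitably weighted $H_2$ by combining $s$ and $m$ into $v$.}
\label{fig:dilution}
\end{figure}

\section{Conclusions}

All four characterizations follow from the additivity of weights, centralities and flows under Node Combination.
Cycle and Baseline supply the pieces from which graphs are assembled, and Edge Multiplication and Edge Compensation remove the restriction on out-degrees.
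In particular, Lemma~\ref{lem:dilution} uses neither of the last two axioms.
It would be interesting to describe all measures that satisfy LOC, ED, NC and BL alone.

\begin{thebibliography}{99}

\bibitem[Altman and Tennenholtz(2005)]{AT05}
A.~Altman and M.~Tennenholtz.
Ranking systems: the PageRank axioms.
In \emph{Proceedings of the 6th ACM Conference on Electronic Commerce}, pages 1--8, 2005.

\bibitem[Boldi and Vigna(2014)]{BV14}
P.~Boldi and S.~Vigna.
Axioms for centrality.
\emph{Internet Mathematics}, 10(3--4):222--262, 2014.

\bibitem[Bonacich(1972)]{Bon72}
P.~Bonacich.
Factoring and weighting approaches to status scores and clique identification.
\emph{Journal of Mathematical Sociology}, 2(1):113--120, 1972.

\bibitem[Horn and Johnson(2013)]{HJ13}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}.
Cambridge University Press, second edition, 2013.

\bibitem[Kalpazidou(1995)]{Kal95}
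S.~Kalpazidou.
\emph{Cycle Representations of Markov Processes}.
Springer, 1995.

\bibitem[Katz(1953)]{Katz53}
L.~Katz.
A new status index derived from sociometric analysis.
\emph{Psychometrika}, 18(1):39--43, 1953.

\bibitem[Kitti(2016)]{Kitti16}
M.~Kitti.
Axioms for centrality scoring with principal eigenvectors.
\emph{Social Choice and Welfare}, 46(3):639--653, 2016.

\bibitem[MacQueen(1981)]{Mac81}
J.~MacQueen.
Circuit processes.
\emph{Annals of Probability}, 9(4):604--610, 1981.

\bibitem[Page et~al.(1999)]{Page99}
L.~Page, S.~Brin, R.~Motwani, and T.~Winograd.
The PageRank citation ranking: Bringing order to the web.
Technical report, Stanford InfoLab, 1999.

\bibitem[Palacios-Huerta and Volij(2004)]{PV04}
I.~Palacios-Huerta and O.~Volij.
The measurement of intellectual influence.
\emph{Econometrica}, 72(3):963--977, 2004.

\bibitem[Seeley(1949)]{See49}
J.~R. Seeley.
The net of reciprocal influence: A problem in treating sociometric data.
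\emph{Canadian Journal of Psychology}, 3(4):234--240, 1949.

\bibitem[W\k{a}s and Skibski(2018)]{WS18}
T.~W\k{a}s and O.~Skibski.
An axiomatization of the Eigenvector and Katz centralities.
In \emph{Proceedings of the 32nd AAAI Conference on Artificial Intelligence}, 2018.

\bibitem[W\k{a}s and Skibski(2021)]{WS21}
T.~W\k{a}s and O.~Skibski.
An axiom system for feedback centralities.
In \emph{Proceedings of the 30th International Joint Conference on Artificial Intelligence}, pages 443--449, 2021.
Extended version with proofs: arXiv:2105.03146.

\bibitem[W\k{a}s and Skibski(2023)]{WS23}
T.~W\k{a}s and O.~Skibski.
Axiomatic characterization of PageRank.
\emph{Artificial Intelligence}, 318:103900, 2023.
Preprint (2020): arXiv:2010.08487.

\end{thebibliography}

\appendix

\section{Proofs}

Section~\ref{sec:operations} describes two operations used throughout.
Section~\ref{sec:cy} proves Theorems~\ref{thm:si} and~\ref{thm:ev}, and Section~\ref{sec:bl} proves Theorems~\ref{thm:pr} and~\ref{thm:katz}.
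In each case, we verify the axioms first and then prove uniqueness.

\subsection{Rescaling and combining}\label{sec:operations}

For a positive vector $h$, let $D$ be the diagonal matrix with entries $h_v$.
The \emph{rescaled graph} $G^h$ has node weights $bD$ and matrix $D^{-1}AD$.
Thus the edge $(u,v)$ gets weight $c(u,v)h_v/h_u$, and $u$ gets out-degree $(Ah)_u/h_u$.
Rescaling preserves edges and eigenvalues, hence each of the four classes.
The operation in EC is a rescaling at one node, so EC is equivalent to
\begin{equation}\label{eq:rescale}
F(G^h)=F(G)D\quad\text{for all $G$ in the class and all } h>0.
\end{equation}
If $G\in\G^{EV}$, then (P2) gives $h>0$ with $Ah=\lambda h$, and $G^h$ is out-regular.
The identity $(bD)(D^{-1}AD)^k=bA^kD$ now shows that the limit defining $EV(G)$ exists.
It also shows that $EV$ and $K^\alpha$ satisfy~\eqref{eq:rescale}.

Next, let $x=F(G)$, and let $G'$ arise by combining $u$ into $w$, where $u$ and $w$ have equal out-degrees.
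Every remaining node keeps its out-degree.
Let $\pi$ send $u$ to $w$ and fix all other nodes.
For a vector $y$ on $V$, put $(\pi y)_i=\sum_{\pi(k)=i}y_k$.
The definition of combining gives $b'=\pi b$ and
\begin{equation}\label{eq:flow}
(\pi x)_i\,M'(i,j)=\sum_{\pi(k)=i,\ \pi(l)=j}x_k\,M(k,l)
\end{equation}
for $M=A$. Dividing by out-degrees, we get the same for $M=P$.
Summing over $i$ yields
\begin{equation}\label{eq:commute}
(\pi x)M'=\pi(xM)\qquad\text{for } M\in\{A,P\}.
\end{equation}

\begin{lemma}\label{lem:glue}
Let $F$ satisfy NC on one of the four classes, and let $H$ be an $r$-out-regular graph in that class.
Choose disjoint sets of nodes, called blocks, and a representative of each block.
Assume that each block contains a node of positive centrality; for $\G^{SI}$ and $\G^{EV}$, assume that all nodes in the blocks have positive centrality.
Then each block can be combined into its representative.
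The result is an $r$-out-regular graph in the class, whose node weights, centralities and flows are the sums of those of $H$ over the identified nodes.
\end{lemma}

\begin{proof}
Combine the nodes of each block into its representative one by one.
If the representative has centrality zero, start with a node of positive centrality.
Each step preserves $r$-out-regularity and stays in the class.
For $\G^{K(a)}$ this holds because $\lambda=r$ throughout.
For $\G^{SI}$ and $\G^{EV}$ no edge is dropped, so the graph remains a sum of strongly connected graphs, each with $\lambda=r$.
Hence NC applies at each step: centralities add up, so the next step is defined, and flows add up by~\eqref{eq:flow}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:si} and~\ref{thm:ev}}\label{sec:cy}

\begin{lemma}\label{lem:sound1}
Both $SI$ and $EV$ satisfy LOC, ED, NC and CY. Moreover, $SI$ satisfies EM and $EV$ satisfies EC.
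\end{lemma}

\begin{proof}
Both measures are computed separately on each component, which gives LOC.
It also gives ED, because a node outside $S(u)$ is outside the component of $u$.
The operation in EM does not change $P$, and EC was checked above.
On a cycle graph, \eqref{eq:si} forces $x$ to be constant with the same sum as $b$.
As $EV=SI$ on out-regular graphs, both measures satisfy CY.

For NC, let $x=SI(G)$ and suppose that the combined graph $G'$ is in $\G^{SI}$.
By~\eqref{eq:commute}, $(\pi x)P'=\pi x$.
A component of $G$ with non-zero total weight has $x>0$, so it loses no edge and is mapped into a single component of $G'$.
On the other components, $x=b=0$.
Hence $\pi x$ and $\pi b$ have equal sums on each component of $G'$, and $\pi x=SI(G')$ by~\eqref{eq:si}.
For $EV$, LOC allows us to discard the components that contain neither of the combined nodes.
By the hypothesis of NC, what remains is out-regular before and after combining, so the claim follows from the one for $SI$.
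\end{proof}

A \emph{circulation} is a non-negative function on edges whose incoming and outgoing sums agree at every node.
For a closed walk $W$ of length $|W|$, let $\chi_W(e)$ count its traversals of the edge $e$; this is a circulation.
A \emph{tour} is a closed walk of positive length that visits every node.

\begin{lemma}\label{lem:tours}
In a strongly connected graph, a circulation $\psi$ that is positive on all edges is a finite sum $\sum_j\mu_j\chi_{W_j}$, where all $\mu_j>0$ and all $W_j$ are tours.
\end{lemma}

\begin{proof}
Fix a tour $W$ and $\varepsilon>0$ with $\psi-\varepsilon\chi_W\ge0$.
Every circulation is a sum of positive multiples of cycles: follow positive edges until a node repeats, subtract the largest possible multiple of the cycle found, and continue with a smaller support.
Thus $\psi=\varepsilon\chi_W+\sum_i\nu_i\chi_{Z_i}$ for some cycles $Z_i$ and numbers $\nu_i>0$.
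For an integer $k>\sum_i\nu_i/\varepsilon$, write
\[
\psi=\Big(\varepsilon-\sum_i\frac{\nu_i}{k}\Big)\chi_W+\sum_i\frac{\nu_i}{k}\big(\chi_W+k\chi_{Z_i}\big).
\]
Here $\chi_W+k\chi_{Z_i}$ corresponds to the tour obtained by inserting $k$ rounds of $Z_i$ into $W$.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $F$ satisfy LOC, NC and CY on $\G^{SI}$ or $\G^{EV}$.
Then $F(G)=SI(G)$ for every strongly connected $r$-out-regular graph $G$.
\end{lemma}

\begin{proof}
Put $B=\sum_v b(v)$ and $y=SI(G)$. Assume first that $B>0$, so that $y>0$.
By~\eqref{eq:si}, $\psi(u,v)=y_uP(u,v)$ is a circulation, positive on all edges, with total value $B$.
Write $\psi=\sum_j\mu_j\chi_{W_j}$ as in Lemma~\ref{lem:tours}. Then $\sum_j\mu_j|W_j|=B$.

Unroll each $W_j$ into a cycle graph $H_j$ with $|W_j|$ nodes, one copy of $v$ for each visit to $v$, and with edge weights $r$.
For each $v$, give one of its copies in $H_j$ the weight $b(v)\mu_j|W_j|/B$, and give its other copies weight zero.
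The total node weight of $H_j$ is $\mu_j|W_j|$.
By CY and LOC, in the disjoint sum of these graphs, every node of $H_j$ has centrality $\mu_j$, and so every edge of $H_j$ has flow $\mu_j$.

Apply Lemma~\ref{lem:glue} to this sum, taking all copies of $v$ as a block, with a representative named $v$.
We obtain an $r$-out-regular graph $G'$ on $V$ with node weights $b$ and flow $\psi$.
The centrality of a node of $G'$ equals its total outgoing flow, so $F(G')=y$.
Therefore $P'(u,v)=\psi(u,v)/y_u=P(u,v)$, which means that $G'=G$.

Finally, let $B=0$ and suppose that $F_v(G)>0$ for some $v$.
Add a separate node of weight $1$ with a loop of weight $r$.
By CY and LOC, its centrality is $1$ and the other centralities are unchanged.
Combining it into $v$ gives a strongly connected $r$-out-regular graph of total weight $1$ in which $v$ has centrality above $1$.
This contradicts the first case, so $F(G)=0=SI(G)$.
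\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:si} and~\ref{thm:ev}]
By Lemma~\ref{lem:sound1}, only uniqueness remains, and by LOC we may assume that $G$ is strongly connected.
Under EM, replacing $A$ by $P$ changes neither $F$ nor $SI$ and makes the graph $1$-out-regular.
Hence $F(G)=SI(G)$ by Lemma~\ref{lem:cycle}.
Under EC, choose $h>0$ with $Ah=\lambda h$.
Then $G^h$ is out-regular, so $F(G^h)=SI(G^h)=EV(G^h)$, and \eqref{eq:rescale} gives $F(G)=EV(G)$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:pr} and~\ref{thm:katz}}\label{sec:bl}

\begin{lemma}\label{lem:sound2}
The measures $PR^\alpha$ on $\G$, for $\alpha\in[0,1)$, and $K^\alpha$ on $\G^{K(a)}$, for $\alpha\in[0,a]$, satisfy LOC, ED, NC and BL.
Moreover, $PR^\alpha$ satisfies EM and $K^\alpha$ satisfies EC.
\end{lemma}

\begin{proof}
With $M$ as in~\eqref{eq:rec}, the value $\sum_k(bM^k)_v$ is a sum over walks that end in $v$.
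It involves only the weights of $v$ and its predecessors, and the rows of $M$ indexed by these predecessors.
This gives LOC, ED and BL.
By~\eqref{eq:commute}, $x=b+xM$ implies $\pi x=\pi b+(\pi x)M'$.
Since \eqref{eq:rec} has a unique solution, NC follows.
The operation in EM does not change $P$, and EC was checked in Section~\ref{sec:operations}.
\end{proof}

From now on, $F$ satisfies LOC, ED, NC and BL on $\G$ or on $\G^{K(a)}$.
Both classes are closed under deleting nodes and edges.
Call $r>0$ \emph{admissible} if the class is $\G$, or if it is $\G^{K(a)}$ and $r<1/a$.
For such $r$, the class contains all graphs with out-degrees at most $r$, by (P1).

\begin{lemma}\label{lem:upstream}
Let $H$ be in the class, let $G$ be a subgraph of $H$ with the inherited weights, and let $v$ be a node of $G$.
If $G$ contains all outgoing edges of all predecessors of $v$ in $H$, then $F_v(H)=F_v(G)$.
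In particular, a source $v$ has centrality $b(v)$.
\end{lemma}

\begin{proof}
Delete the edges outside $G$ one by one using ED, and then the nodes outside $G$ using LOC.
For a source, let $G$ consist of $v$ alone and use BL.
\end{proof}

Fix an admissible $r$.
A \emph{drain} is a node of weight zero whose only outgoing edge is a loop of weight $r$.
An \emph{arrow of mass $p>0$} is a graph with two nodes $s,m$, one edge $(s,m)$ of weight $r$, and node weights $b(s)=p$ and $b(m)=0$.
We call $s$ its \emph{tail} and $m$ its \emph{head}.

\begin{lemma}\label{lem:arrow}
There is a constant $\gamma_r\ge0$ such that the head of every arrow of mass $p$ has centrality $\gamma_r p$.
\end{lemma}

\begin{proof}
Let $f(X)$ be the centrality of the head of an arrow $X$.
For disjoint arrows $X$ and $Y$, let $X\oplus Y$ be the arrow on the nodes of $X$ whose mass is the sum of the two masses.
Then
\begin{equation}\label{eq:add}
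f(X\oplus Y)=f(X)+f(Y)\qquad\text{whenever } f(X)+f(Y)>0.
\end{equation}
To see this, join both heads to a new drain by edges of weight $r$, combine the tails and the heads by Lemma~\ref{lem:glue}, and delete the drain.
By Lemma~\ref{lem:upstream}, the tails have positive centrality, and adding or deleting the drain affects no other node.

If $f$ is identically zero, take $\gamma_r=0$.
Otherwise, \eqref{eq:add} provides an arrow $Z$ with $f(Z)>0$ that avoids any given finite set of nodes.
If $X$ and $X'$ have equal masses, then $Z\oplus X=Z\oplus X'$, so $f(X)=f(X')$.
Likewise, $(Z\oplus X)\oplus Y=Z\oplus(X\oplus Y)$ shows that $f(X\oplus Y)=f(X)+f(Y)$ for all disjoint $X,Y$.
Thus $f$ is a non-negative additive function of the mass.
Such a function is monotone and commutes with positive rational multiples, so it is linear.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:dilution}
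If $r$ is admissible and every out-degree of $G$ is $r$ or $0$, then $x=F(G)$ satisfies $x=b+\gamma_r\,xP$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_r$ and let $\one$ be the all-ones vector on $V$.
For $T>0$, define
\[
Q(u,v)=\frac{x_u\,P(u,v)}{x_u+T}\qquad(u,v\in V).
\]
Let $G_T$ be the following $r$-out-regular graph on $V\cup\{t\}$, where $t$ is a new drain.
The node weights on $V$ are $b+T\one$, the edge weights within $V$ are $rQ$, and each node of $V$ sends the rest of its out-degree to $t$.
We build $G_T$ in two ways. All edges added below have weight $r$.

\emph{First construction.}
Form $H_1$ from $G$ by adding the drain $t$, an edge from each sink of $G$ to $t$, and, for each $v\in V$, a source $v'$ of weight $T$ with an edge to $t$.
By Lemma~\ref{lem:upstream}, $v$ has centrality $x_v$ and $v'$ has centrality $T$.
Combine each $v'$ into $v$ by Lemma~\ref{lem:glue}.
On $V$, the result has node weights $b+T\one$, centralities $x+T\one$ and flows $x_uP(u,v)=(x_u+T)Q(u,v)$.
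Hence it is $G_T$, and
\begin{equation}\label{eq:first}
F_v(G_T)=x_v+T\qquad(v\in V).
\end{equation}

\emph{Second construction.}
As $T\to\infty$ with $G$ fixed, the entries of $Q$ are $O(1/T)$.
For large $T$, the row sums of $\gamma Q$ are at most $1/2$.
Then $z=(b+T\one)\sum_{k\ge0}(\gamma Q)^k$ is a positive vector with entries $O(T)$, and
\begin{equation}\label{eq:z}
z=b+T\one+\gamma\,zQ.
\end{equation}
The numbers $p_{uv}=z_uQ(u,v)$ are therefore $O(1)$, and we can fix $T$ so large that
\[
q_u=b(u)+T-\sum_{v\in V}p_{uv}>0\qquad\text{for all } u\in V.
\]
Let $H_2$ consist of the drain $t$ and the following paths, which meet only at $t$:
\begin{itemize}
\item for each $u\in V$, a path $u\to t$, where $u$ has weight $q_u$;
\item for each pair with $p_{uv}>0$, a path $s_{uv}\to m_{uv}\to t$, where $s_{uv}$ has weight $p_{uv}$ and $m_{uv}$ has weight zero.
\end{itemize}
By Lemmas~\ref{lem:upstream} and~\ref{lem:arrow}, the centralities of $u$, $s_{uv}$ and $m_{uv}$ are $q_u$, $p_{uv}$ and $\gamma p_{uv}$.
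Combine each $s_{uv}$ into $u$ and each $m_{uv}$ into $v$; Lemma~\ref{lem:glue} applies because all $q_u$ are positive.
In the result, a node $v\in V$ has weight $q_v+\sum_wp_{vw}=b(v)+T$.
Its centrality is $b(v)+T+\gamma\sum_up_{uv}$, which equals $z_v$ by~\eqref{eq:z}.
The flow from $u$ to $v$ is $p_{uv}=z_uQ(u,v)$.
Hence the result is again $G_T$, and $F_v(G_T)=z_v$ for $v\in V$.

Comparing with~\eqref{eq:first}, we get $z=x+T\one$, and so $zQ=xP$.
Now \eqref{eq:z} becomes $x=b+\gamma\,xP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pr}]
By Lemma~\ref{lem:sound2}, only uniqueness remains. Put $\alpha=\gamma_1$.
By EM, replacing $A$ by $P$ does not change $F$, and it makes every out-degree $1$ or $0$.
So by Lemma~\ref{lem:dilution}, $x=F(G)$ satisfies $x=b+\alpha xP$ for every graph $G$.
For one node of weight $1$ with a loop, this reads $x=1+\alpha x$ with $x\ge0$, so $\alpha<1$.
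Hence $F=PR^\alpha$ by~\eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:katz}]
Again, only uniqueness remains.
Let $r,r'$ be admissible.
Rescaling the head of an arrow by $r'/r$ changes its edge weight from $r$ to $r'$ and keeps its mass.
So by~\eqref{eq:rescale}, the number $\alpha=\gamma_r/r$ does not depend on $r$.
Call $G$ \emph{good} if $x=F(G)$ satisfies
\begin{equation}\label{eq:good}
x=b+\alpha\,xA.
\end{equation}
By Lemma~\ref{lem:dilution}, a graph is good if its non-zero out-degrees all equal one admissible $r$.
For one node of weight $1$ with a loop of weight $r$, this gives $\alpha r<1$.
As $r<1/a$ is arbitrary, $\alpha\le a$.
By~\eqref{eq:rec}, it now suffices to show that every $G\in\G^{K(a)}$ is good.
By~\eqref{eq:rescale}, $G$ is good if and only if $G^h$ is.

Call a node \emph{trapped} if neither it nor any of its successors is a sink.
We use induction on the number of trapped nodes.

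Suppose that there are none.
Choose $r$ with $\lambda<r<1/a$, let $e$ be the indicator column vector of the sinks, and put $h=\sum_{k\ge0}(A/r)^ke$.
Every node is a sink or has a walk to one, so $h>0$.
Since $h=e+Ah/r$, each node $u$ that is not a sink has out-degree $(Ah)_u/h_u=r$ in $G^h$.
Hence $G^h$ is good, and so is $G$.

Otherwise, no edge leaves the set of trapped nodes; let $U$ be a minimal non-empty subset of it with this property.
By minimality, $S(v)=U$ for all $v\in U$, so $U$ induces a strongly connected graph.
Rescale $G$ by the positive right eigenvector of this subgraph, extended by ones outside $U$.
We may thus assume that all nodes of $U$ have the same out-degree $\rho$, where $0<\rho\le\lambda$.

Fix $v\in U$.
Add to $G$ a source $s$ of weight $1$ and a node $t$ of weight $0$, with edges $(s,t)$ and $(t,t)$ of weight $\rho$.
Combine $s$ into $v$, delete the loop at $t$, and call the result $G'$.
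All these graphs lie in $\G^{K(a)}$: their matrices are block triangular, with one diagonal block entrywise at most $A$ and the others equal to $(0)$ or $(\rho)$.
The source $s$ has centrality $1$, and $s$, $v$ and all their successors have out-degree $\rho$.
So LOC, NC and ED apply to the three steps in turn.
They show that the centrality of $v$ grows by $1$, as does its weight, while the other nodes of $V$ keep their centralities and weights.
By~\eqref{eq:flow}, the products $x_uA(u,w)$ for $u,w\in V$ are unchanged, and $t$ is a sink of $G'$.
Therefore equation~\eqref{eq:good} for $G'$, read at the nodes of $V$, is equivalent to equation~\eqref{eq:good} for $G$.

Finally, $G'$ has fewer trapped nodes than $G$.
Indeed, $v$ now has an edge to the sink $t$, and every walk of $G$ that ends in a sink avoids $v$ and so survives in $G'$.
By induction $G'$ is good, and hence so is $G$.
\end{proof}

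\end{document}
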